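# PARTIAL REGULARITY OF THE MARGINAL MAPPING IN NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric multiobjective programs with $C^r$ data that are not assumed to be convex, analytic, or generic. Suppose that the feasible sets are locally bounded and that each efficient value is attained at some solution satisfying a constraint qualification and a growth condition of integer order $m\le r$. We prove that the graph of the marginal mapping then has an open dense subset which is a $C^{r-m+1}$ manifold of uniformly efficient points. On this subset the marginal mapping is strictly semi-differentiable, its derivative is determined by Lagrange multipliers, and efficient solutions can be chosen locally as $C^{r-m+1}$ functions of the parameter and the value. The restriction $m\le r$ is sharp: for every real $\alpha>r$ there is a $C^r$ problem with growth of order $\alpha$ that has no uniformly efficient point and no point of semi-differentiability. For nonsmooth problems with a semismooth scalarization, we also obtain uniform efficiency and semi-differentiability on an open dense subset of the graph.

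**Key words.** sensitivity analysis, marginal mapping, uniform efficiency, growth condition, parametric multiobjective optimization

**AMS subject classifications.** 90C29, 90C31, 49J53, 14P10

## 1. Introduction

Classical sensitivity theory shows that the optimal value and the solution of a nondegenerate nonlinear program depend smoothly on a parameter, and that Lagrange multipliers give the derivative of the value [9]. With several objectives, the optimal value is replaced by the marginal mapping, which assigns to each parameter the whole efficient frontier. The study of its derivatives goes back to Tanino [19].

Luc, Soleimani-damaneh, and Zamani [14] proved semi-differentiability of this mapping for nonconvex problems. Besides regularity of the constraints, they make two substantial assumptions. The first is uniform efficiency, a bound on the trade-offs at all efficient points of nearby problems close to the reference value. It is a property of the unknown frontiers, and they verify it for certain points of convex sets and their finite unions. The second is that the Jacobian of the objective annihilates no nonzero feasible direction. If there are at least as many variables as objectives, this fails at every efficient solution without active constraints. The recent second-order theory in [2] keeps assumptions of both kinds, and it treats the solution mapping through a linear error bound.

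We ask how much of the classical picture survives when neither assumption is made. Consider a program with $C^r$ data and locally bounded feasible sets. Assume that each efficient value is attained at some solution where a constraint qualification holds and where the objective vector moves away from that value at least as fast as the $m$th power of the distance to the corresponding solution set. Here $m\le r$ is an integer. The growth condition concerns one parameter at a time, and no uniformity is required. Our main result, Theorem 8, says that outside a nowhere dense subset, the graph of the marginal mapping is a $C^{r-m+1}$ manifold of uniformly efficient points. Its tangent spaces are given by Lagrange multipliers, and it is covered by a $C^{r-m+1}$ manifold of efficient solutions.

Solutions and multipliers need not be unique, and strict complementarity is not assumed. The Jacobian condition of [14] gives $m=1$, and the second-order sufficient condition gives $m=2$. For $C^\infty$ data, any finite order suffices. If growth of a real order larger than $r$ is allowed, the conclusions can fail at every point. The theorem does not decide whether a prescribed point is regular, and its exceptional set can have positive measure.

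Density of properly efficient points is classical [1, 11], and we use it. By itself it yields no open set on which trade-offs are bounded. Stratifications of local Pareto optima were obtained for generic smooth problems in the work initiated by Smale [18, 7, 22]. For semialgebraic or compact subanalytic problems, a decomposition into manifolds follows from tame geometry; see [3, 4] and, for set-valued mappings, [6]. Neither theory applies to a prescribed family of finite smoothness.

The closest precedent for our method is Thom's theorem that the zero set of a Łojasiewicz ideal of $C^\infty$ functions has a dense smooth part [20]. From that circle of ideas we take the use of an enclosing manifold of least dimension. To reach the sharp number of derivatives we use an inequality for polynomial families, which is a variant of the Verdier and strict Thom conditions [21, 13]. We apply it to Taylor polynomials of the data and obtain additional equations satisfied by efficient solutions.

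Section 2 fixes notation. Section 3 shows that a smooth selection of solutions forces both uniform efficiency and smoothness of the frontier on a smaller open set. Such selections are constructed in section 4. Section 5 contains the main theorem, its applications, and examples of sharpness. Section 6 treats nonsmooth problems by a different argument.

## 2. Preliminaries

Inequalities between vectors are componentwise, $v_+$ is the positive part of $v$, and $v_-:=(-v)_+$. We write $e_i$ for the coordinate vectors of $\mathbb R^p$ and $e$ for their sum. The contingent cone to $D$ at $a$ is $T_D(a)$. For a set-valued mapping $F$ and $w=(u,y)\in \operatorname{gph}F$, put
$$
DF(w)(d):=\limsup_{t\downarrow0,\,d'\to d}\frac{F(u+td')-y}{t},\qquad
D_{low}F(w)(d):=\liminf_{t\downarrow0,\,d'\to d}\frac{F(u+td')-y}{t}.
$$
The mapping is *semi-differentiable* at $w$ if these sets agree for all $d$. It is *strictly semi-differentiable* if they still agree when the base point in the inner limit also tends to $w$ within the graph.

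Submanifolds are embedded and without boundary. Their components may have different dimensions, including zero. Suppose that near $w$ the graph of $F$ is a $C^1$ submanifold whose projection to the parameter space is a submersion. Then it is locally described by expressing some coordinates of $y$ as $C^1$ functions of $u$ and the other coordinates. Hence $F$ is pseudo-Lipschitz and strictly semi-differentiable at $w$, and $\operatorname{gph}DF(w)$ is the tangent space.

Let $U\subseteq\mathbb R^q$ be open, with $q=0$ allowed. For $u\in U$, consider
$$
\min f(u,x)\quad\text{s.t. }x\in X(u),
$$
where $f:U\times\mathbb R^n\to\mathbb R^p$ is continuous. With $\operatorname{Min}$ denoting the set of Pareto minimal points, define
$$
Y(u):=f(u,X(u)),\qquad Z(u):=Y(u)+\mathbb R^p_+,\qquad V(u):=\operatorname{Min}Y(u)=\operatorname{Min}Z(u),
$$
$$
\hat X(u,y):=\{x\in X(u):f(u,x)=y\},\qquad S(u):=\{x\in X(u):f(u,x)\in V(u)\}.
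$$
Thus $V$ is the marginal mapping and $S$ is the efficient solution mapping. The map $\pi(u,x):=(u,f(u,x))$ sends $\operatorname{gph}S$ onto $\operatorname{gph}V$. The following assumption is in force throughout.

**(A)** The graph of $Z$ is closed in $U\times\mathbb R^p$, and for every $u\in U$ the set $Z^\infty(u):=\limsup_{t\downarrow0,\,u'\to u}tZ(u')$ contains no nonzero vector of $-\mathbb R^p_+$.

It holds whenever $X$ has closed graph and is locally bounded.

Whenever a constraint function $g:U\times\mathbb R^n\to\mathbb R^l$ is mentioned, it is understood that
$$
X(u)=\{x:g(u,x)\le0\}.
$$
The active index set at a feasible point is denoted by $I$. We say that **(CQ)** holds at $(u,x)\in\operatorname{gph}X$ if, for some $c>0$ and all $(u',x')$ near $(u,x)$,
$$
\operatorname{dist}(x',X(u'))\le c\,\|g(u',x')_+\|. \tag{1}
$$
For $C^1$ constraints, the Mangasarian–Fromovitz condition implies (CQ) [17]. Its version with equality constraints also implies (CQ), once each equality is written as two inequalities.

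A *piece* of a topological space is a nonempty relatively open subset. We use three known facts.

**(R1)** If finitely many locally closed sets cover a nonempty space, one of them contains a piece. The same holds for countably many closed sets covering a nonempty Baire space.

**(R2)** A semialgebraic set is a finite disjoint union of Nash (analytic and semialgebraic) submanifolds, and taking its closure does not increase its dimension. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection. See [4, 8].

**(R3)** Let $\Omega$ be a nonempty open semialgebraic set and let $h$ be a bounded semialgebraic mapping on $\Omega\times(0,1)$. Then there are an open ball $\Omega'\subseteq\Omega$, a number $\delta>0$, and an integer $j\ge1$ such that $h(z,t^j)$ extends analytically from $\Omega'\times(0,\delta)$ to $\Omega'\times(-\delta,\delta)$. This is the Puiseux theorem with parameters [16].

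**LEMMA 1.** *Let $D$ be a relatively closed subset of a $C^1$ submanifold $M$. Suppose that for every $a\in D$ and every nonzero $v\in T_M(a)$ there is $v'\in T_D(a)$ with $\langle v,v'\rangle>0$. Then $D$ is open in $M$.*

*Proof.* The hypothesis says that no nonzero linear functional on $T_M(a)$ is nonpositive on $T_D(a)$. This is invariant under charts, so we may assume that $M$ is an open subset of a Euclidean space. If $D$ is not open, a point $b\notin D$ sufficiently close to a noninterior point of $D$ has a nearest point $a\in D$. The functional $\langle b-a,\cdot\rangle$ is nonpositive on $T_D(a)$, a contradiction. ∎

## 3. Uniformly efficient points

For $\epsilon>0$, let
$$
K_\epsilon^+:=\{v\in\mathbb R^p:v_i+\epsilon\langle e,v\rangle\ge0,\ i=1,\dots,p\}.
$$
A point $(u,y)\in\operatorname{gph}V$ is *properly efficient* if $Y(u)\cap(y-K_\epsilon^+)=\{y\}$ for some $\epsilon>0$. Following [14], it is *uniformly efficient* if a single $\epsilon$ serves for all nearby points of $\operatorname{gph}V$.

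The cone $-K_\epsilon^+$ contains $-\mathbb R^p_+\setminus\{0\}$ in its interior, and its elements satisfy $\|v_+\|\le p\epsilon\|v\|$. Proper efficiency is therefore equivalent to the existence of $c$ such that
$$
\|z-y\|\le c\,\|(z-y)_+\|\quad\text{for all }z\in Y(u). \tag{2}
$$
Uniform efficiency means that one $c$ serves for all nearby points of $\operatorname{gph}V$. If the inequality in (2) holds at $z$, it holds with constant $c+1$ at every $z'\ge z$. By part (i) of the next lemma, we may thus replace $Y(u)$ in (2) by $V(u)$ or by $Z(u)$. Part (iv) is the density theorem of [11], with its usual proof.

**LEMMA 2.** *The following statements hold.*

(i) *$Z(u)=V(u)+\mathbb R^p_+$ for every $u\in U$.*

(ii) *Let $(u,y)\in\operatorname{gph}V$, $u_j\to u$, and $y_j\in Z(u_j)$. If $\|(y_j-y)_+\|=o(1+\|y_j-y\|)$, then $y_j\to y$.*

(iii) *$\operatorname{gph}V$ is a Baire space.*

(iv) *Every piece of $\operatorname{gph}V$ contains a properly efficient point.*

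*Proof.* For $z\in Z(u)$, the set $Z(u)\cap(z-\mathbb R^p_+)$ is compact by (A). A minimizer of $\langle e,\cdot\rangle$ over it is efficient. This gives (i).

In (ii), an unbounded subsequence would produce a unit vector in $Z^\infty(u)\cap-\mathbb R^p_+$. So the sequence is bounded. Each cluster point belongs to $Z(u)$ and is at most $y$, hence equals $y$.

For (iii), note that $y\in Z(u)$ is not efficient exactly when $y-te_i\in Z(u)$ for some $i$ and some $t>0$, and then this holds for all smaller $t$. Thus $\operatorname{gph}V$ is obtained from $\operatorname{gph}Z$ by deleting countably many closed sets. It is a $G_\delta$ subset of a Euclidean space, and (iii) follows.

Finally, let $y\in V(u)$. By (ii), the closed sets $Z(u)\cap(y-K_\epsilon^+)$ shrink to $y$ as $\epsilon\downarrow0$. Since $\langle e,\cdot\rangle$ is positive on $K_\epsilon^+\setminus\{0\}$, its minimizers over these sets are properly efficient. This proves (iv). ∎

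**LEMMA 3.** *Let $O$ be a piece of $\operatorname{gph}V$. Suppose there is $c$ such that $\|y'-y\|\le c\|(y'-y)_+\|$ whenever $(u,y),(u,y')\in O$. Then all points of $O$ are uniformly efficient.*

*Proof.* If $(u,y)\in O$ is not uniformly efficient, there are $(u_j,y_j)\to(u,y)$ in $\operatorname{gph}V$ and $y_j'\in V(u_j)$ with $\|y_j'-y_j\|>j\|(y_j'-y_j)_+\|$. Lemma 2(ii) gives $y_j'\to y$. Both $(u_j,y_j)$ and $(u_j,y'_j)$ then lie in $O$ for large $j$, a contradiction. ∎

In the next proposition, nothing is assumed about the geometry of $O$.

**PROPOSITION 4.** *Let $f,g$ be of class $C^k$, $1\le k\le\infty$. Let $O$ be a piece of $\operatorname{gph}V$, and let $\xi$ be a $C^k$ mapping on an open subset of $U\times\mathbb R^p$ containing $O$. Assume that for all $w=(u,y)\in O$ one has $\xi(w)\in\hat X(w)$, that (CQ) holds at $(u,\xi(w))$, and that the active set $I$ there is independent of $w$.*

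*Then $O$ contains a piece $O_*$ which is a $C^k$ submanifold of uniformly efficient points. For $w\in O_*$ and $d\in\mathbb R^q$,*
$$
DV(w)(d)\ne\emptyset,\qquad DV(w)(0)\cap\mathbb R^p_+=\{0\},\qquad DZ(w)(d)\subseteq DV(w)(d)+\mathbb R^p_+. \tag{3}
$$

*Proof.* Among all $C^k$ submanifolds of $U\times\mathbb R^p$ that contain a piece of $O$, choose one of least dimension. Call it $M$, and replace $O$ by that piece.

*Claim 1.* $T_M(w)\subseteq\operatorname{gph}D_{low}Y(w)$ for every $w\in O$.

The $C^k$ mapping
$$
\Theta(u,y):=\big(f(u,\xi(u,y))-y,\ g_I(u,\xi(u,y))\big)
$$
vanishes on $O$. Its derivative at $w\in O$ vanishes on $T_M(w)$. Otherwise the zero set of one of its components would cut out, near $w$, a submanifold of $M$ of smaller dimension containing a piece of $O$.

Let $(d,v)\in T_M(w)$, $t\downarrow0$, and $d'\to d$. The point $x_t:=\xi(u+td',y+tv)$ then satisfies
$$
f(u+td',x_t)=y+tv+o(t),\qquad g(u+td',x_t)_+=o(t).
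$$
By (CQ), a correction of size $o(t)$ makes $x_t$ feasible. This proves the claim.

*Claim 2.* After restricting $M$ and $O$ to a neighborhood of a suitable $w^*\in O$, there is $c$ such that
$$
\|w'-w\|\le c\big(\|u'-u\|+\|(y'-y)_+\|\big)\quad\text{for all }w=(u,y),\ w'=(u',y')\in M. \tag{4}
$$

Choose a properly efficient $w^*\in O$. By Claim 1 and (2), the space $T_M(w^*)$ contains no nonzero vector $(0,v)$ with $v\le0$. Hence $\|d\|+\|v_+\|$ has a positive lower bound on its unit sphere. Unit secants of $M$ approach this sphere as their endpoints approach $w^*$, and (4) follows.

By Lemma 3 and (4), all points of $O$ are now uniformly efficient. By Lemma 2(i) and (ii), there is an open neighborhood $N$ of $w^*$ with the following property:
$$
\text{if }(u,z)\in N\cap\operatorname{gph}Z,\text{ then }(u,y)\in O\text{ for some }y\le z. \tag{5}
$$
Put $O_*:=O\cap N$.

*Claim 3.* $O_*$ is open in $M$.

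If the point $(u,z)$ in (5) belongs to $M$, then (4) forces $y=z$. Therefore $O_*=M\cap N\cap\operatorname{gph}Z$, which is closed in $M\cap N$.

Let $w\in O_*$ and $(d,v)\in T_M(w)$. Take a curve $(u_t,y_t)$ in $M$ starting at $w$ with velocity $(d,v)$. Claim 1 gives $z_t\in Y(u_t)$ with $z_t=y_t+o(t)$. By (5) there is $y_t'\le z_t$ with $(u_t,y_t')\in O$. Then (4) yields
$$
\|y_t'-y_t\|\le c\|(y_t'-y_t)_+\|\le c\|z_t-y_t\|=o(t).
$$
Thus $T_{O_*}(w)=T_M(w)$, and Lemma 1 proves the claim.

It remains to check (3). The set $DV(w)(0)$ is a subspace, so the second relation follows from (4). Let $v\in DZ(w)(d)$, and choose $t_j\downarrow0$, $d_j\to d$, and $z_j\in Z(u+t_jd_j)$ with $(z_j-y)/t_j\to v$. Take $y_j\le z_j$ as in (5). By (4), the sequence $(y_j-y)/t_j$ is bounded. Any cluster point lies in $DV(w)(d)$ and is at most $v$. This proves the inclusion. Finally, (CQ) gives $\operatorname{dist}(y,Y(u+td))=O(t)$. So $DZ(w)(d)$ is nonempty, and hence so is $DV(w)(d)$. ∎

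## 4. Smooth selections of efficient solutions

**DEFINITION 5.** *Let $x\in S(u)$, $y=f(u,x)$, and $\alpha\ge1$. The problem has growth of order $\alpha$ at $(u,x)$ if there is $c>0$ such that*
$$
\operatorname{dist}(x',\hat X(u,y))^\alpha\le c\,\|f(u,x')-y\|\quad\text{for all }x'\in X(u)\text{ near }x.
$$

For $p=1$ this is the usual growth condition, with nonisolated minimizers allowed. For $p>1$ it is weaker than the corresponding condition with $(f(u,x')-y)_+$ on the right, and it places no bound on trade-offs. Our hypothesis is the following.

**(H)** The functions $f,g$ are of class $C^r$, $1\le r\le\infty$. For every $(u,y)\in\operatorname{gph}V$ there is some $x\in\hat X(u,y)$ such that (CQ) and growth of order $m$ hold at $(u,x)$. If $r$ is finite, $m$ is a fixed integer with $1\le m\le r$. If $r=\infty$, the integer $m$ may depend on $(u,y)$.

We put $k:=r-m+1$, so $k=\infty$ if $r=\infty$.

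The equations $f(u,x)=y$ and $g_I(u,x)=0$ may be too degenerate for the implicit function theorem. We shall add equations involving derivatives of order at most $m-1$. They come from the next lemma, which is proved by the wing argument familiar from stratification theory.

**LEMMA 6.** *Let $E$ be a finite-dimensional Euclidean space of polynomial mappings $\mathbb R^n\to\mathbb R^s$. There is a finite partition of $E$ into Nash submanifolds $W$ with the following property. For every $P\in W$ there is $c>0$ such that*
$$
|\langle\lambda,Q(h)\rangle|\le c\,\|Q\|\Big(\sum_{i=1}^s|\lambda_iP_i(h)|+\|h\|\,\|\nabla P(h)^T\lambda\|\Big) \tag{6}
$$
*for all $Q\in T_W(P)$, $\lambda\in\mathbb R^s$, and $\|h\|\le1/c$.*

*Proof.* For a Nash submanifold $W\subseteq E$ of pure dimension, let $W_0$ be the set of $P\in W$ for which no such $c$ exists. This set is semialgebraic, and it is empty if $\dim W=0$. It suffices to show that $\dim W_0<\dim W$. Indeed, we can then keep $W\setminus\operatorname{cl}W_0$, partition the rest by (R2), and use induction on dimension, starting with $W=E$.

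Suppose that $\dim W_0=\dim W$. Then $W_0$ contains a piece of $W$ parametrized by a Nash diffeomorphism $z\mapsto P_z$ on an open set $\Omega$. For each $z\in\Omega$ and $t\in(0,1)$, inequality (6) with $P=P_z$ and $c=1/t$ fails for some $Q$, $\lambda$, and $h$ with $\|h\|\le t$. Select $h=h(z,t)$ semialgebraically. By (R3), we may assume that $\Omega$ is a ball and that $\tilde h(z,t):=h(z,t^j)$ is analytic on $\Omega\times(-\delta,\delta)$.

Let $\theta$ be any component of $\tilde h(z,t)$ or of $P_z(\tilde h(z,t))$. Either $\theta\equiv0$, or $\theta=t^\nu\theta_0$ with $\theta_0$ analytic and $\theta_0(\cdot,0)\not\equiv0$. Fix $z$ at which none of these finitely many functions $\theta_0(\cdot,0)$ vanishes. There is $c_1$ such that, for all these components,
$$
\|\nabla_z\theta(z,t)\|\le c_1|\theta(z,t)|\quad\text{for small }t>0.
$$
Each $Q\in T_W(P_z)$ is a directional derivative $\partial_\zeta P_z$ with $\|\zeta\|\le c_2\|Q\|$. The chain rule gives
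$$
Q(\tilde h)=\partial_\zeta\big[P_z(\tilde h)\big]-\nabla P_z(\tilde h)\,\partial_\zeta\tilde h .
$$
Taking the inner product with $\lambda$, we obtain (6) at $h=\tilde h(z,t)$ with $c=c_1c_2$, for all $Q$ and $\lambda$. This contradicts the choice of $\tilde h$ when $t^{-j}>c_1c_2$. ∎

**PROPOSITION 7.** *Assume (H). Every piece $O$ of $\operatorname{gph}V$ contains a piece $O_0$ for which there exist*

- *a piece $A_0$ of $\operatorname{gph}S$ on which (CQ) holds and the active set is constant;*
- *an open ball $D\subseteq\mathbb R^\sigma$, $\sigma\ge0$, and a linear map $\tau:\mathbb R^n\to\mathbb R^\sigma$;*
- *a $C^k$ mapping $\xi:N_0\times D\to\mathbb R^n$, where $N_0\supseteq O_0$ is open in $U\times\mathbb R^p$,*

*such that $(w,b)\mapsto(u,\xi(w,b))$, where $w=(u,y)$, is a bijection of $O_0\times D$ onto $A_0$ with inverse $(u,x)\mapsto(\pi(u,x),\tau x)$.*

*Proof.* Define the residual
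$$
\rho(w,x):=\max\big\{|f_i(u,x)-y_i|,\ g_j(u,x):\ i\le p,\ j\le l\big\}.
$$

*Claim 1.* There are a piece $O_1\subseteq O$, an open ball $B\subseteq U\times\mathbb R^n$, and constants $c,m$ with the following properties. The set $A:=\operatorname{gph}S\cap B\cap\pi^{-1}(O_1)$ is nonempty, (CQ) holds on $A$, and
$$
\operatorname{dist}(x',\hat X(w))^m\le c\,\rho(w,x')\quad\text{whenever }w=(u,y)\in O_1,\ (u,x')\in B. \tag{7}
$$

First fix $w\in O$ and take $x$ as in (H). For $x'$ near $x$, write $\rho=\rho(w,x')$. By (CQ) there is $x''\in X(u)$ with $\|x''-x'\|=O(\rho)$. Then $\|f(u,x'')-y\|=O(\rho)$, and the growth condition gives $\operatorname{dist}(x',\hat X(w))=O(\rho^{1/m})$.

Now consider the countably many triples $(B,c,m)$ in which $B$ is a ball with rational center and radius on which an estimate (1) holds, $c$ is a positive integer, and $m$ is an order permitted in (H). To each triple associate the set of $w\in O$ such that

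- the inequality in (7) holds for all $(u,x')\in B$, and
- $\{u\}\times\hat X(w)$ meets the closed concentric ball of half the radius.

These sets cover $O$. They are closed in $O$, because $\rho$ is continuous, $\hat X$ has closed graph, and $B$ is open. Lemma 2(iii) and (R1) prove the claim.

The map $\pi:A\to\operatorname{gph}V$ is open. Indeed, if $(u,x)\in A$ and $w'\to\pi(u,x)$ in $\operatorname{gph}V$, then $\rho(w',x)\to0$, and (7) gives $\operatorname{dist}(x,\hat X(w'))\to0$.

We next pass several times to a smaller piece of $A$, using (R1). First make the active set $I$ constant, and put $F:=(f,g_I)$. For $a=(u,x)$, let
$$
P_a(h):=\sum_{1\le|\beta|\le m-1}\partial_x^\beta F(u,x)\,\frac{h^\beta}{\beta!}.
$$
The map $a\mapsto P_a$ is of class $C^k$. It takes values in the space $E$ of polynomial mappings of degree at most $m-1$ that vanish at zero. We may assume that all $P_a$, $a\in A$, lie in one member $W$ of the partition in Lemma 6. We may also assume that they lie in an open set where $W$ is the zero set of a $C^\infty$ submersion $\eta$. Set
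$$
H(a):=\eta(P_a),\qquad G:=(f,g_I,H).
$$
If $W$ is open in $E$, in particular if $m=1$, there is no component $H$. The mapping $G$ is of class $C^k$ near $A$, and
$$
G(a)=(y,0,0)\quad\text{whenever }a\in A,\ \pi(a)=(u,y). \tag{8}
$$
Finally, make the rank of $\nabla_xG$ constant on $A$, and denote it by $n-\sigma$.

*Claim 2.* Let $a=(u,x)\in A$ and $w=\pi(a)$. For each unit vector $v\in\operatorname{Ker}\nabla_xG(a)$ there is $v'\in T_{\hat X(w)}(x)$ with $\langle v,v'\rangle>0$.

Put $\Phi(h):=F(u,x+h)-F(u,x)$ and $P:=P_a$. Let $Q$ be the derivative of $t\mapsto P_{(u,x+tv)}$ at zero. Since $\nabla_xH(a)v=0$, we have $Q\in T_W(P)$. Since $\nabla\Phi(0)v=0$, the polynomial $Q$ is the full Taylor polynomial of degree $m-1$ of the $C^{m-1}$ mapping $h\mapsto\nabla\Phi(h)v$. Consequently,
$$
\Phi(h)-P(h)=O(\|h\|^m),\qquad \nabla\Phi(h)-\nabla P(h)=O(\|h\|^{m-1}),\qquad \nabla\Phi(h)v-Q(h)=o(\|h\|^{m-1}).
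$$
Substitution in (6) gives a constant $c'$ such that, uniformly for $\|\lambda\|_1\le1$,
$$
|\langle\nabla\Phi(h)^T\lambda,v\rangle|\le c'\Big(\sum_i|\lambda_i\Phi_i(h)|+\|h\|\,\|\nabla\Phi(h)^T\lambda\|\Big)+o(\|h\|^{m-1}). \tag{9}
$$

Suppose that the claim fails. Then
$$
\langle v,h'\rangle\le o(\|h'\|)\quad\text{for }x+h'\in\hat X(w),\ h'\to0. \tag{10}
$$
Fix $\kappa>0$ with $(c\kappa)^{1/m}\le1/4$, where $c$ is the constant in (7). For small $t>0$, let $h_t$ minimize
$$
\rho(w,x+h)+\kappa t^{m-2}\|h-tv\|^2\quad\text{over }\|h-tv\|\le2t.
$$
Comparison with $h=0$ shows that
$$
\|h_t-tv\|\le t,\qquad \rho(w,x+h_t)\le\kappa t^m.
$$
By (7), the point $x+h_t$ is within $t/4$ of $\hat X(w)$. By (10), it follows that $\langle v,h_t\rangle\le t/2$ for small $t$.

Near $h=0$, the residual is the maximum of the functions $\pm\Phi_i$ for $i\le p$ and $\Phi_i$ for $i>p$. The minimizer $h_t$ is interior. The optimality condition for a maximum of smooth functions therefore gives $\lambda$ with $\|\lambda\|_1\le1$ such that
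$$
\nabla\Phi(h_t)^T\lambda=2\kappa t^{m-2}(tv-h_t),
$$
and such that $|\Phi_i(h_t)|=\rho(w,x+h_t)$ whenever $\lambda_i\ne0$. For this $\lambda$ and $h=h_t$, the left side of (9) is at least $\kappa t^{m-1}$. The right side is at most $5c'\kappa t^m+o(t^{m-1})$. This is impossible for small $t$, and Claim 2 is proved.

We can now construct $\xi$. Fix $\bar a\in A$. Let $G^0$ consist of $n-\sigma$ components of $G$ whose $x$-gradients are independent at $\bar a$. Choose a linear map $\tau$ such that
$$
\chi(u,x):=(u,G^0(u,x),\tau x)
$$
is a $C^k$ diffeomorphism of an open neighborhood $N$ of $\bar a$ onto a product $N_1\times D$, with $D$ a ball. Take $N$ so small that $A_0:=N\cap\operatorname{gph}S\subseteq A$. Then $O_0:=\pi(A_0)$ is a piece of $O$, since $\pi$ is open on $A$.

Let $\ell(y)$ denote the components of $(y,0,0)$ that correspond to $G^0$. For $w=(u,y)\in O_0$, relation (8) shows that the nonempty set
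$$
A_0\cap\pi^{-1}(w)=N\cap(\{u\}\times\hat X(w))
$$
is a closed subset of the connected manifold $\chi^{-1}(\{(u,\ell(y))\}\times D)$. At each point of this subset, the tangent space of the manifold is
$$
\{0\}\times\operatorname{Ker}\nabla_xG^0=\{0\}\times\operatorname{Ker}\nabla_xG,
$$
because the rank of $\nabla_xG$ is constant on $A$. By Claim 2 and Lemma 1, the subset is also open. It is therefore the whole manifold.

Define $\xi(u,y,b)$ as the $x$-component of $\chi^{-1}(u,\ell(y),b)$, for $b\in D$ and $(u,y)$ in the open set $N_0:=\{(u,y):(u,\ell(y))\in N_1\}$. This mapping has the required properties. ∎

## 5. Smoothness of the marginal mapping

Let $L(u,x,\lambda,\nu):=\langle\lambda,f(u,x)\rangle+\langle\nu,g(u,x)\rangle$. At a feasible point $(u,x)$ with active set $I$, define the cone of multipliers and the value set of the linearized problem by
$$
\Lambda(u,x):=\{(\lambda,\nu)\in\mathbb R^p_+\times\mathbb R^l_+:\ \nabla_xL(u,x,\lambda,\nu)=0,\ \nu_j=0\text{ for }j\notin I\},
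$$
$$
\Gamma(u,x;d):=\{\nabla f(u,x)(d,h):\ h\in\mathbb R^n,\ \nabla g_I(u,x)(d,h)\le0\}.
$$

**THEOREM 8.** *Assume (A) and (H), and let $k=r-m+1$. There is a relatively open set $\Sigma\subseteq\operatorname{gph}S$ such that $R:=\pi(\Sigma)$ is open and dense in $\operatorname{gph}V$ and the following statements hold.*

(i) *Every point of $R$ is uniformly efficient.*

(ii) *The sets $R$ and $\Sigma$ are $C^k$ submanifolds. The map $\pi:\Sigma\to R$ and the projection $R\to U$ are submersions. In particular, $V$ and $S$ are pseudo-Lipschitz and strictly semi-differentiable at the points of $R$ and $\Sigma$, respectively.*

(iii) *For every $(u,x)\in\Sigma$, $w=\pi(u,x)$, and $d\in\mathbb R^q$,*
$$
\begin{aligned}
DV(w)(d)&=\operatorname{Min}D_{low}Y(w)(d)=\operatorname{Min}\Gamma(u,x;d)\\
&=\{v:\ \langle\lambda,v\rangle=\nabla_uL(u,x,\lambda,\nu)\,d\ \text{ for all }(\lambda,\nu)\in\Lambda(u,x)\}.
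\end{aligned} \tag{11}
$$

*Proof.* Let $O$ be any piece of $\operatorname{gph}V$. Apply Proposition 7, fix $b\in D$, and apply Proposition 4 to $O_0$ and $\xi(\cdot,b)$. We obtain a piece $O_*\subseteq O$ which is a $C^k$ submanifold of uniformly efficient points. Its projection to $U$ is a submersion by the first relation in (3).

The set $\Sigma_*:=A_0\cap\pi^{-1}(O_*)$ is open in $\operatorname{gph}S$. It is the image of $O_*\times D$ under a $C^k$ map that has a $C^k$ left inverse. Thus it is a $C^k$ submanifold, and in these coordinates $\pi$ is the projection $O_*\times D\to O_*$. Let $\Sigma$ be the union of the sets $\Sigma_*$ obtained from all pieces $O$. Then $R$ is open and dense, and (i) and (ii) hold.

To prove (iii), let $(u,x)\in\Sigma_*$. Each tangent vector to $R$ at $w$ lifts to a tangent vector to $\Sigma_*$ at $(u,x)$, and $g_I$ vanishes on $\Sigma_*$. This gives the first inclusion in
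$$
DV(w)(d)\subseteq\Gamma(u,x;d)\subseteq D_{low}Y(w)(d)\subseteq DZ(w)(d)\subseteq DV(w)(d)+\mathbb R^p_+. \tag{12}
$$
The second follows from (CQ), the third from $Y\subseteq Z$, and the last from (3). Also by (3), distinct points of the affine space $DV(w)(d)$ are incomparable. Hence this space is the set of minimal points of every set in (12). The first line of (11) follows.

Let $T:=T_R(w)$ and $K:=T+(\{0\}\times\mathbb R^p_+)$. By (12), a pair $(d,v)$ belongs to $K$ exactly when the system
$$
\nabla f(u,x)(d,h)\le v,\qquad \nabla g_I(u,x)(d,h)\le0
$$
has a solution $h$. By Farkas' lemma, this is equivalent to $\langle\lambda,v\rangle\ge\nabla_uL(u,x,\lambda,\nu)\,d$ for all $(\lambda,\nu)\in\Lambda(u,x)$. The second relation in (3) gives $T=K\cap-K$, which is the last equality in (11). ∎

*Remark 1.* The theorem applies with $q=0$ to each individual frontier $V(u)$. Moreover, for all $u$ outside a meager set, the section $R(u)$ is dense in $V(u)$. To see this, let $B\subseteq\mathbb R^p$ be a rational open ball. The set $U_B$ of parameters with $R(u)\cap B\ne\emptyset$ is open, and its closure contains every $u$ with $V(u)\cap B\ne\emptyset$. It suffices to discard the boundaries of the sets $U_B$.

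*Remark 2.* Suppose that $X$ is locally bounded and each efficient value has a unique solution. Then $\pi:\operatorname{gph}S\to\operatorname{gph}V$ is a homeomorphism, so $\Sigma$ is dense in $\operatorname{gph}S$. This gives semi-differentiability of $S$ on an open dense set without the injectivity assumption on $\nabla_xf$ in [14, Corollary 22]. In general $\Sigma$ need not be dense, as the problem of minimizing $ux$ over $[-1,1]$ shows.

We next list conditions under which growth is automatic. Write
$$
\mathcal K(u,x):=\{h:\nabla_xf(u,x)h=0,\ \nabla_xg_I(u,x)h\le0\}.
$$

**COROLLARY 9.** *Let $f,g$ be of class $C^r$. Assume (A), and assume (CQ) at all efficient solutions. The conclusions of Theorem 8 hold in each of the following cases:*

(i) *with $k=r\ge1$, if $\mathcal K(u,x)=\{0\}$ at all efficient solutions;*

(ii) *with $k=r-1\ge1$, if for every efficient solution and every nonzero $h\in\mathcal K(u,x)$ some $(\lambda,\nu)\in\Lambda(u,x)$ satisfies $\nabla^2_{xx}L(u,x,\lambda,\nu)(h,h)>0$;*

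(iii) *with $k=r\ge1$, if $f$ and $g$ are affine in $x$;*

(iv) *with $k=r=\infty$, if $f(u,\cdot)$ and $g(u,\cdot)$ are real analytic for each $u$.*

*Proof.* Take $m=1$ in case (i) and $m=2$ in case (ii). If growth fails at $(u,x)$, there are feasible $x_j\to x$, $x_j\ne x$, with $\|f(u,x_j)-f(u,x)\|=o(\|x_j-x\|^m)$. A subsequence of $(x_j-x)/\|x_j-x\|$ converges to a unit vector $h\in\mathcal K(u,x)$. This contradicts (i). In case (ii), the multiplier associated with $h$ satisfies
$$
L(u,x_j,\lambda,\nu)-L(u,x,\lambda,\nu)\le o(\|x_j-x\|^2),
$$
which contradicts Taylor's formula.

In case (iii), Hoffman's linear error bound for polyhedra [12] gives growth of order one. In case (iv), the Łojasiewicz inequality on a compact semianalytic neighborhood of $x$ in $X(u)$ gives growth of some finite order [3]. ∎

For a single objective we obtain an envelope theorem for degenerate programs.

**COROLLARY 10.** *Let $p=1$ and assume (A) and (H). There is an open set $U_0$, contained and dense in $\operatorname{dom}V$, on which the optimal value is of class $C^{r-m+1}$. Near each point of $U_0$ there is a $C^{r-m+1}$ selection $x(u)\in S(u)$ such that*
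$$
\nabla V(u)=\nabla_uL(u,x(u),1,\nu)\quad\text{for every }(1,\nu)\in\Lambda(u,x(u)).
$$

*Proof.* Let $U_0$ be the projection of $R$. Take local sections of the submersion $\Sigma\to U_0$ and use (11). ∎

For unions of polyhedra, the uniqueness and normality conditions in [14, Theorem 26] are unnecessary outside a nowhere dense set.

**COROLLARY 11.** *Let $f(u,x)=C(u)x$, and let $X(u)$ be a finite union of sets $X_i(u)=\{x:A_i(u)x\le b_i(u)\}$. Suppose that all coefficients are of class $C^r$, $r\ge1$. For all $u$ and $i$, assume that $A_i(u)x<b_i(u)$ has a solution and that*
$$
\{h:C(u)h\le0,\ A_i(u)h\le0\}=\{0\}.
$$
*Then $\operatorname{gph}V$ has an open dense subset which is a $C^r$ submanifold of uniformly efficient points. At these points $V$ is strictly semi-differentiable and $DV(w)(d)=\operatorname{Min}D_{low}Y(w)(d)$.*

*Proof.* By normalizing unbounded sequences, we obtain $\|x\|\le c(1+\|(C(u)x)_+\|)$ for $x\in X_i(u)$, locally uniformly in $u$. This implies (A) for each $Z_i(u):=C(u)X_i(u)+\mathbb R^p_+$, and hence for their union. Strict feasibility gives (CQ), so Corollary 9(iii) applies to each $X_i$.

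By (R1), every piece of $\operatorname{gph}V$ contains a piece $O$ lying in one set $\operatorname{gph}Z_i$. By Lemma 2(i) and (ii), every point of $\operatorname{gph}Z$ near a point of $O$ lies above a point of $O$ with the same parameter. The graphs of $Z$ and $Z_i$ therefore agree near $O$. Efficiency in these sets is a local property, as noted in the proof of Lemma 2(iii), so their marginal mappings also agree near $O$. Uniform efficiency passes to the union by Lemma 3, and the derivative formula follows from (3). ∎

The next example shows that the relation between smoothness and growth in (H) cannot be relaxed.

*Example 12.* Let $r\ge1$ be an integer and let $\alpha>r$ be real. We construct a $C^r$ problem with two objectives on $X=[0,1]$, independent of $u$, with growth of order $\alpha$ at all efficient solutions. It has no uniformly efficient point, and $V$ is nowhere semi-differentiable.

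Choose $\gamma\in(r,\alpha)$. Let $\beta$ be a nondecreasing $C^r$ function with $\beta(t)=0$ for $t\le0$, $\beta(t)=t^\alpha$ for small $t>0$, and $\beta(t)=1$ for $t\ge1/2$. Let $\mathcal C$ be the middle-thirds Cantor set. Summing over its bounded gaps $(a,b)$, with $\ell=b-a$, put
$$
f_1(x):=\sum\ell^\alpha\beta\Big(\frac{x-a}{\ell}\Big),\qquad f_2(x):=\sum\ell^\gamma\beta\Big(\frac{b-x}{\ell}\Big).
$$
Both series converge uniformly. The derivatives of orders $1,\dots,r$ of their terms have disjoint supports and are $O(\ell^{\gamma-r})$. Hence $f$ is of class $C^r$.

Along $\mathcal C$, the function $f_1$ strictly increases and $f_2$ strictly decreases. Points in the left half of a gap are dominated by $a$, and points in the right half by $b$. Thus $S=\mathcal C$ and $V=f(\mathcal C)$.

To check growth, let $x\in\mathcal C$ and $x'=x+\delta\le1$ with $\delta>0$. If $x'$ lies in a gap with $x'-a\ge\delta/2$, that gap contributes at least a fixed multiple of $\delta^\alpha$ to $f_1(x')-f_1(x)$. Otherwise $[x,x']$ contains two points of $\mathcal C$ at distance at least $\delta/2$. It then contains a gap of length at least $\delta/6$, with the same conclusion. For $x'<x$, use $f_2$ and $\ell^\gamma\ge\ell^\alpha$.

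Across a gap we have $f(b)-f(a)=(\ell^\alpha,-\ell^\gamma)$. Any constant in (2) at $f(a)$ is therefore at least $\ell^{\gamma-\alpha}$. Arbitrarily short gaps accumulate at every point of $\mathcal C$, so no point is uniformly efficient.

Finally, fix $x\in\mathcal C$ and $y=f(x)$. Put $s_j:=3^{-j\alpha}+3^{-j\gamma}$ and $\theta:=(3^\gamma-2)^{-1}<1$. If $x'\in\mathcal C$ lies in the same construction interval of length $3^{-j}$ as $x$, then
$$
\|f(x')-y\|_1\le\sum_{i>j}2^{i-j-1}s_i\le\theta s_j.
$$
For all other $x'\in\mathcal C$ we have $\|f(x')-y\|_1\ge s_j$. These empty annuli force $\liminf_{t\downarrow0}(V-y)/t=\{0\}$. Since $y$ is not isolated, $T_V(y)\ne\{0\}$. Thus semi-differentiability fails at $y$.

One may instead take $\beta$ of class $C^\infty$ and positive for $t>0$, with weights $e^{-2/\ell}$ and $e^{-1/\ell}$. The same arguments give a $C^\infty$ problem with both failures. So the growth assumption cannot be omitted when $r=\infty$.

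*Example 13.* Let $h:\mathbb R\to[-1,1]$ be a $C^\infty$ function that vanishes on a Cantor set of positive measure and has a simple zero in each bounded gap. Minimize $x$ subject to $0\le x\le2$ and $x\ge h(u)$. Corollary 9(iii) applies, and $V(u)=\{h(u)_+\}$. The graph has corners accumulating over every point of the Cantor set. Hence the exceptional set in Theorem 8 can project onto a set of positive measure.

## 6. Problem with a semismooth scalarization

We now drop all smoothness assumptions on $f$ and $X$, keeping (A). Consider the scalarization
$$
\varphi(u,y):=\inf\{t:y+te\in Z(u)\}.
$$
It is nonincreasing in $y$ and satisfies $\varphi(u,y+te)=\varphi(u,y)-t$. Moreover, $\operatorname{gph}Z=\{\varphi\le0\}$ and $\varphi=0$ on $\operatorname{gph}V$. Where $\varphi$ is locally Lipschitz, its Clarke subgradients have the form $(\eta,-\lambda)$ with $\lambda$ in the unit simplex. We call $\lambda$ the *weight* of the subgradient.

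A locally Lipschitz function is *semismooth* at $w$ if it is directionally differentiable there and
$$
\varphi(w')-\varphi(w)-\langle\zeta,w'-w\rangle=o(\|w'-w\|)\quad\text{uniformly for }\zeta\in\partial\varphi(w'); \tag{13}
$$
see [15, 10]. This class contains differences of finite convex functions and is closed under finite maxima and minima. Gfrerer and Outrata [10] proved almost everywhere strict proto-differentiability for semismooth set-valued mappings whose graphs are Lipschitz manifolds of the appropriate dimension. Here neither property is assumed of $V$.

We use the following form of [14, Corollary 13].

**(R4)** Under (A), suppose that $w$ is uniformly efficient and that $Z$ is pseudo-Lipschitz and semi-differentiable at $w$. Then $V$ is semi-differentiable at $w$, and $DV(w)(d)=\operatorname{Min}DZ(w)(d)$.

The domination hypothesis of that corollary is supplied by Lemma 2(i).

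**THEOREM 14.** *Assume (A). Let $\varphi$ be locally Lipschitz and semismooth on an open set containing $\operatorname{gph}V$. Then the uniformly efficient points form an open dense subset of $\operatorname{gph}V$. At each such point $w$, the mapping $V$ is semi-differentiable and*
$$
DV(w)(d)=\operatorname{Min}\{v:\varphi'(w;(d,v))\le0\}.
$$

*Proof.* Openness follows from the definition. For $J\subseteq\{1,\dots,p\}$, let $W_J$ be the set of points of $\operatorname{gph}V$ having a subgradient whose weight is supported in $J$. It is closed in $\operatorname{gph}V$. By (R1), any piece contains a piece $O$ that is either contained in or disjoint from each $W_J$.

Let $\mathcal J$ consist of the minimal sets $J$ with $O\subseteq W_J$. For each $J\in\mathcal J$, every point of $O$ has a weight with support exactly $J$. Since $\partial\varphi$ is locally bounded with closed graph, the support of every weight at a point sufficiently near a given point of $O$ contains a member of $\mathcal J$.

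*Claim.* The union $J_0$ of the members of $\mathcal J$ is $\{1,\dots,p\}$.

Suppose not, and choose a properly efficient $(u,y)\in O$. For small $t>0$, let $s_t\ge0$ be the largest number such that
$$
z_t:=y+t\sum_{i\in J_0}e_i-s_t\sum_{i\notin J_0}e_i\in Z(u).
$$
By (2), this number exists and $s_t=O(t)$. Maximality gives $\varphi(u,z_t)=0$. Choose $y_t\in V(u)$ with $y_t\le z_t$. Again by (2), $\|y_t-y\|=O(t)$.

Lebourg's mean value theorem [5] gives a weight $\lambda$ at a point of the segment from $(u,y_t)$ to $(u,z_t)$ such that $\langle\lambda,z_t-y_t\rangle=0$. Hence $y_t$ and $z_t$ agree on some $J\in\mathcal J$. All coordinates of $y_t-y$ in $J$ therefore equal $t$. Since $(u,y_t)\in O\subseteq W_J$, there is a weight $\lambda_t$ at $(u,y_t)$ with $\langle\lambda_t,y_t-y\rangle=t$. By (13), this quantity is $o(t)$. The contradiction proves the claim.

By averaging subgradients, every point of $O$ has a strictly positive weight. By Lemma 2(iii) and (R1), after shrinking $O$ there is $\delta>0$ such that each point of $O$ has a weight $\lambda\ge\delta e$.

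For each integer $j\ge1$, consider the set of $w\in O$ such that
$$
|\langle\zeta,w'-w\rangle|\le\tfrac\delta2\|w'-w\|\quad\text{for all }w'\in O\text{ with }\|w'-w\|<1/j\text{ and all }\zeta\in\partial\varphi(w').
$$
These sets are closed in $O$, and they cover it by (13). One of them contains a piece $O'$ of diameter less than $1/j$. For $(u,y),(u,y')\in O'$, put $v=y'-y$ and take a weight $\lambda\ge\delta e$ at $(u,y')$. Then
$$
-\tfrac\delta2\|v\|\le\langle\lambda,v\rangle\le\|v_+\|-\delta\|v_-\|\le(1+\delta)\|v_+\|-\delta\|v\|.
$$
Lemma 3 shows that all points of $O'$ are uniformly efficient. This proves density.

Finally, $y'+\varphi(u',y')_+\,e\in Z(u')$ for all $(u',y')$ near any $w\in\operatorname{gph}V$. Since $\varphi$ is Lipschitz near $w$ and directionally differentiable at $w$, the mapping $Z$ is pseudo-Lipschitz and semi-differentiable there, with $DZ(w)(d)=\{v:\varphi'(w;(d,v))\le0\}$. The remaining assertions follow from (R4). ∎
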